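# Kurtosis decides how long a causal chain the equal-variance Gaussian posterior can orient

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Ni and Bhattacharya showed that a Gaussian working model with $g$-priors recovers the directed acyclic graph (DAG) of an equal-variance linear structural equation model for every error law, when the number of variables $p$ is fixed. We show that this indifference to the error law ends once $p$ is proportional to the sample size $n$, even for bounded errors. Our example is a stable autoregressive chain with a constant coefficient and independent, identically distributed sub-Gaussian errors. With a suitable edge penalty and in-degree bound, and $\log p=o(n)$, the sign of the excess kurtosis determines the range of consistency. If it is positive, there is an explicit critical value of $p/n$. Below it the posterior selects the true DAG, and above it the posterior reverses almost every edge. If it is zero, the transition occurs at $p\asymp n^2$ and is governed by the maximal drawdown of a Brownian motion. If it is negative, consistency holds throughout. No choice of $g$ or of a label-invariant DAG prior removes the failure under positive kurtosis.

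## 1 Introduction

Equal error variances make the DAG of a linear structural equation model (SEM) identifiable from second moments [Peters and Bühlmann, 2014; Loh and Bühlmann, 2014]. It is therefore tempting to fit a Gaussian likelihood whatever the errors are. Chaudhuri et al. [2026] justify this for fixed $p$: their posterior concentrates on the true DAG under finite variances alone. They suggest extending the result to high dimensions under sparsity and tail conditions.

Several high-dimensional guarantees exist for scores of this kind. Van de Geer and Bühlmann [2013] and Aragam et al. [2019] study penalised estimators with Gaussian errors, under a gap condition that separates wrong orderings from right ones. The closest work is Chang et al. [2024], who prove consistency of an equal-variance posterior for both Gaussian and sub-Gaussian errors. They assume that every wrong ordering inflates the total residual variance by a fixed factor, which fails for a long chain. Sequential methods need no such assumption. For sparse, well-conditioned models with coefficients bounded away from zero, they find the ordering from $O(\log p)$ observations under any sub-Gaussian law [Chen et al., 2019]; see Gao et al. [2022] and Shin et al. [2026] for sharper Gaussian results. Where these results allow non-Gaussian errors, the law affects only constants. Schultheiss and Bühlmann [2023] show that Gaussian scoring can fail under non-Gaussian errors, but their failure occurs at the population level and involves nonlinear regression.

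We fix one sparse, well-conditioned covariance matrix for each $p$, so that the population score is the same for all error laws and is minimised by the truth. The number of variables that the posterior can handle is nevertheless of order $n$, of order $n^2$, or any $e^{o(n)}$, according as sub-Gaussian errors have positive, zero or negative excess kurtosis (Theorem 3). The first two transitions are located exactly. In particular, sparsity and light tails cannot by themselves extend the theorem of Chaudhuri et al. to $p\sim\tau n$, for any $\tau>0$ (Theorem 2).

The mechanism combines two known ideas. A misspecified model overfits by an amount that differs from its number of parameters [Takeuchi, 1976], and anticausal residuals are closer to Gaussian than the true errors [Hernández-Lobato et al., 2011]. Theorem 1 links the two for arbitrary DAGs. The main work is to show that, on the chain, a single random walk decides the comparison with all rival DAGs.

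**Notations.** We write $[p]=\{1,\dots,p\}$. A DAG $\gamma$ on $[p]$ has parent sets $\mathrm{pa}^\gamma(j)$ and $|\gamma|$ edges. The set of DAGs with in-degrees at most $d$ is $\Gamma^p_d$. Limits are taken as $n\to\infty$, with $p=p_n\to\infty$.

## 2 Structural causal model

Let $X\in\mathbb R^p$ follow a linear SEM with DAG $\gamma^*$ and independent errors $\epsilon_j$ of mean zero and equal variance. The posterior below is scale invariant, so we take this variance to be one. Put $\Sigma=\mathrm{cov}(X)$. Let $r^\gamma_j$ be the residual variance in the population linear regression of $X_j$ on its parents in $\gamma$, and let $r^\gamma=\sum_jr^\gamma_j$. Thus $r^{\gamma^*}=p$.

Write the standardised residual at node $j$ as $(U\epsilon)_j$. With $S_j=\mathrm{pa}^\gamma(j)$, define
$$t^\gamma=\sum_{j=1}^p\mathsf E\big[(U\epsilon)_j^2\,X_{S_j}^{\mathrm T}\Sigma_{S_jS_j}^{-1}X_{S_j}\big].$$
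This is Takeuchi's effective number of regression parameters. It equals $|\gamma|$ for Gaussian errors.

**Theorem 1.** *Suppose that $\kappa_i=\mathsf E\epsilon_i^4-3$ is finite for every $i$. If $\gamma$ is Markov equivalent to $\gamma^*$, then $U$ is orthogonal and*
$$t^\gamma=|\gamma^*|+\frac12\sum_{i=1}^p\kappa_i\Big(1-\sum_{j=1}^pU_{ji}^4\Big).$$

The proof is in Appendix A. Each bracket is nonnegative and vanishes for $\gamma=\gamma^*$. Under positive kurtosis, the true DAG therefore overfits least in its equivalence class, while all members pay the same edge penalty. This is negligible for fixed $p$. In the following example it accumulates over the edges, while the population advantage of the truth stays bounded.

**Example 1.** Fix $0<|\beta|<1$ and let
$$X_1=\epsilon_1,\qquad X_j=\beta X_{j-1}+\epsilon_j\quad(2\le j\le p).\tag{1}$$
The errors are iid from a fixed law with mean zero, variance one and excess kurtosis $\kappa$. Here $\gamma^*$ is $1\to2\to\dots\to p$, and we denote its reversal by $\gamma^\dagger$. The eigenvalues of $\Sigma$ lie in $[1/4,(1-|\beta|)^{-2}]$. Put
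$$q=\beta^2,\qquad v_j=\mathrm{var}(X_j)=\frac{1-q^j}{1-q},\qquad \omega=\frac{q(1-q)}{1+q},$$
$$\Delta_\ell=\sum_{i=1}^{\ell}q^i\Big(1-\frac1{v_{i+1}}\Big),\qquad \Delta=\lim_{\ell\to\infty}\Delta_\ell .$$
Then $r^{\gamma^\dagger}-p=\Delta_{p-1}<\Delta$; see (6) below.

From now on the data follow (1), and we assume:

**(A)** Either the errors are sub-Gaussian and $\log p=o(n)$, or they are sub-exponential and $\log p=o(n^{1/3})$.

## 3 The Bayesian method

The data $D_n$ consist of $n$ independent copies of $X$, with uncentred sample covariance $\hat\Sigma$. Let $R_n^\gamma$ be the sample version of $r^\gamma$, and let $V_n=\mathrm{tr}\,\hat\Sigma$. Superscripts $*$ and $\dagger$ refer to $\gamma^*$ and $\gamma^\dagger$.

The working model has Gaussian errors with a common variance, $g$-priors on the coefficients and Jeffreys' prior on the variance. By Lemma 1 of Chaudhuri et al. [2026], its marginal likelihood is
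$$m(D_n\mid\gamma)\propto(V_n/g+R_n^\gamma)^{-np/2}(1+g)^{-|\gamma|/2}.\tag{2}$$
The posterior is $\pi(\gamma\mid D_n)\propto m(D_n\mid\gamma)\pi(\gamma)$, and $\mathsf{BF}_n(\gamma,\gamma')=m(D_n\mid\gamma)/m(D_n\mid\gamma')$. DAGs with a singular design, for which the $g$-prior is undefined, receive weight zero.

**Theorem 2.** *Under (1) and (A),*
$$n(R_n^\dagger-R_n^*)=n\Delta-2\kappa\omega p+o_p(n+p).$$
*If $g\to\infty$, the same expansion holds for $2\log\mathsf{BF}_n(\gamma^*,\gamma^\dagger)$. Suppose now that $\kappa>0$ and*
$$\liminf\frac pn>\tau_*:=\frac{\Delta}{2\kappa\omega}.$$
*Then, with probability tending to one:*

1. *$\pi(\gamma^*\mid D_n)\le e^{-cp}$ for a constant $c>0$, if $g=n$ and $\pi(\gamma^*)/\pi(\gamma^\dagger)$ is bounded;*
2. *$\pi(\gamma^*\mid D_n)<1/2$ simultaneously for all $g>0$ and all DAG priors invariant under relabelling of the nodes.*

The proof is in Appendix B. Part 1 covers the choice of $g$ and the priors in Theorem 2 of Chaudhuri et al. The law with mass $1/(2a^2)$ at each of $\pm a$ and the rest at zero has $\kappa=a^2-3$. Bounded symmetric errors can therefore make $\tau_*$ arbitrarily small. Since the two DAGs have equally many edges, $\ell_0$-penalised least squares also fails, at every penalty level.

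## 4 Limits of consistent DAG selection

We now compare $\gamma^*$ with all its rivals. Take $\pi(\gamma)\propto\rho^{|\gamma|}$ on $\Gamma^p_d$, with $0<\rho\le1$, and let $\lambda=\log(1+g)-2\log\rho$ be the total penalty per edge. We require
$$g\ge1,\qquad K\log(np)\le\lambda=o(n),\qquad d\ge2,\qquad d^2\log(np)=o(n).\tag{B}$$
For example, one may keep $g=n$ and take $\rho=(np)^{-K/2}$, or keep the prior uniform on $\Gamma^p_d$ and take $g=(np)^K$.

Let $e_j$ be the population residual of $X_j$ regressed on $X_{j+1}$, and put
$$\nu=(1-q)^2\lim_{j\to\infty}\mathsf E(e_j^2X_{j+1}^4)-3,\qquad Y_t=\nu t+4\sqrt\omega\,W_t,$$
where $W$ is a standard Brownian motion. For Gaussian errors, $\nu=0$.

**Theorem 3.** *Assume (1) and (A). There is a constant $K$, depending only on $\beta$ and the error law, such that the following hold under (B).*

1. *Let $\kappa>0$. If $\limsup p/n<\tau_*$, then $\pi(\gamma^*\mid D_n)\to1$ in probability. If $\liminf p/n>\tau_*$, then for every $\delta\in(0,1)$ the posterior probability that more than $(1-\delta)p$ true edges appear reversed tends to one in probability.*

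2. *Let $\kappa=0$ and $p/n^2\to\tau\in[0,\infty]$. Then $\pi(\gamma^*\mid D_n)$ converges in distribution to a Bernoulli variable with mean*
$$P(\tau)=\Pr\Big\{\sup_{0\le s\le t\le\tau}(Y_s-Y_t)<\Delta\Big\}.$$
*Here $P(0)=1$, $P(\infty)=0$, and $0<P(\tau)<1$ otherwise.*

3. *Let $\kappa<0$. Then $\pi(\gamma^*\mid D_n)\to1$ in probability.*

The proof is in Appendix B. Correctly specified errors fall under part 2. On this chain, the Gaussian posterior can thus handle far more variables when the errors are uniform than when they are Gaussian.

## 5 Numerical illustration

We evaluate the limits in Theorem 3; no simulation is involved. For Gaussian errors, Lévy's identity for reflected Brownian motion and the classical series for $\sup|W|$ give
$$P(\tau)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\Big\{-\frac{2(2k+1)^2\pi^2\omega\tau}{\Delta^2}\Big\}.$$
Take $\beta=1/2$, so that $\omega=0.15$ and $\Delta\approx0.070$.

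| Errors | $\kappa$ | Limiting behaviour |
|---|---|---|
| Laplace | $3$ | Correct below $p\approx0.078\,n$, reversed above |
| Gaussian | $0$ | Correct with probability $1/2$ at $p\approx0.0015\,n^2$ |
| Uniform | $-1.2$ | Correct whenever $\log p=o(n)$ |

With Laplace errors, twelve observations per variable are asymptotically too few.

## 6 Discussion

Equal variances identify the DAG through second moments, but on a long chain fourth moments decide whether the Gaussian posterior finds it. The obstacle belongs to the score, since Theorem 3 of Chen et al. [2019] orders the same chain from $O(\log p)$ sub-Gaussian observations. An extension of Chaudhuri et al. [2026] to $p\asymp n$ must change the score, restrict the errors beyond their tails, or exclude chains such as (1).

Theorem 1 holds for all DAGs, but the thresholds are proved only for (1), and we make no claim at $p/n\to\tau_*$. It remains open which other graphs have the logarithmic sample complexity found here under negative kurtosis.

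## Appendix A. Proof of Theorem 1

The law $\mathrm N(0,\Sigma)$ is Markov with respect to $\gamma$. The residuals are therefore uncorrelated, and $U$ is orthogonal.

Identify each linear form in $\epsilon$ with its coefficient vector, and let $\Pi_S$ be the orthogonal projection onto the span of $\{X_k:k\in S\}$. Then $X_S^{\mathrm T}\Sigma_{SS}^{-1}X_S=\epsilon^{\mathrm T}\Pi_S\epsilon$. Row $j$ of $U$ is a unit vector annihilated by $\Pi_{S_j}$, so expanding fourth moments gives
$$t^\gamma=|\gamma|+\sum_i\kappa_i\sum_jU_{ji}^2(\Pi_{S_j})_{ii}.$$
Fix $i$ and put $f(S)=(\Pi_S)_{ii}^2$. Since $(\Pi_{S_j\cup\{j\}})_{ii}=(\Pi_{S_j})_{ii}+U_{ji}^2$,
$$2\sum_jU_{ji}^2(\Pi_{S_j})_{ii}+\sum_jU_{ji}^4=\sum_j\{f(S_j\cup\{j\})-f(S_j)\}.$$
Markov equivalent DAGs are connected by successive reversals of edges $k\to j$ with $S_j=S_k\cup\{k\}$ [Chickering, 1995]. Such a reversal preserves both $|\gamma|$ and the right side. For $\gamma^*$ we have $U=I$ and $(\Pi_{S_i})_{ii}=0$, so the common value is one. Substituting proves the theorem. ∎

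## Appendix B. Proofs of Theorems 2 and 3

Positive constants $c,C$ depend only on $\beta$ and the error law. Put $\Lambda=\log(np)$, $\mu=2\kappa\omega$ and $X_0=0$.

For each DAG $\gamma$, fix a topological order. Call $j\in[p-1]$ a *descent* if $j+1$ precedes $j$, and an *ascent* otherwise. A *run* is a maximal interval of descents or of ascents. Call $j$ a *hole* if $j$ and $j+1$ are not adjacent in $\gamma$. A *chord* is an edge between nonconsecutive nodes.

Let $\mathcal D$ be the set of descents, and let $h,z,x$ count descent runs, holes and chords. Put
$$N=h+z,\qquad G=r^\gamma-p.$$
Then $|\gamma|=p-1-z+x$, and $N+x=0$ only for $\gamma^*$. Descent runs, holes and chords determine $\gamma$, so at most $(3p^2)^m$ DAGs have $N+x=m$.

### B.1 Population risk

For $j\notin S$, let $j-a$ be the nearest element of $S\cup\{0\}$ below $j$. Let $j+b$ be the nearest element of $S$ above $j$, with $b=\infty$ if there is none. The best linear predictor of $X_j$ from $X_S$ and its residual variance are
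$$\frac{\beta^av_b}{v_{a+b}}X_{j-a}+\frac{\beta^bv_a}{v_{a+b}}X_{j+b},\qquad w(a,b)=\frac{v_av_b}{v_{a+b}}.\tag{3}$$
Both depend only on $\Sigma$, so they follow from the Markov property of the Gaussian chain. The function $w$ is symmetric, and $1/w(a,b)=1/v_a+q^b/v_b$. Hence $w$ increases in each argument, and
$$w(2,b)-w(1,b)\ge c,\qquad w(a,\infty)-w(a,b)\le Cq^b.\tag{4}$$

**Lemma 1.** *There is $c_0>0$, depending only on $\beta$, such that every DAG satisfies the following.*

(a) *$G\ge c_0N$.*

(b) *For each integer $L\ge1$ there is a union $J$ of $H\le h$ disjoint intervals in $[p-1]$ with*
$$|\mathcal D\,\triangle\,J|\le3Lh,\qquad G\ge H\Delta-Cq^Lh.\tag{5}$$

*Proof.* Let $w_j\le r_j^\gamma$ be the residual variance of $X_j$ given all its predecessors. We call it the cost of $j$.

(a) As $\prod_jw_j=\det\Sigma=1$, we have $\sum_j(w_j-1)=\sum_j(w_j-1-\log w_j)$, a sum of nonnegative terms. The first element of each descent run costs $w(1,1)=1/(1+q)$, so this sum is at least $ch$. At a hole, the later of the two nodes lacks a preceding neighbour as a parent. By (4), at least $z/2$ nodes therefore have $r_j^\gamma-w_j\ge c$.

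(b) *Step 1: an interval.* Suppose that two nodes at distance $\ell$ precede all nodes between them, with node $0$ regarded as first. We claim that the nodes between them have total cost at least
$$\psi(\ell)=\sum_{i=2}^\ell v_{i-1}/v_i.$$
The earliest of these nodes splits the interval into lengths $a$ and $b=\ell-a$. By induction the total is at least $\chi(a)=w(a,b)+\psi(a)+\psi(b)$. For $2\le a\le b$,
$$\chi(a)-\chi(a-1)=(v_av_b-v_{a-1}v_{b+1})\Big(\frac1{v_\ell}-\frac1{v_av_{b+1}}\Big).$$
The first factor is nonnegative because $v_{i+1}/v_i=q+1/v_i$ decreases. The second is nonnegative because $v_av_{b+1}$ contains every power of $q$ that occurs in $v_\ell$. By symmetry, $\chi(a)\ge\chi(1)=\psi(\ell)$ for all $a$, which proves the claim. Taking differences in $\ell$ also shows that
$$v_\ell+\psi(\ell)=\ell+\Delta_{\ell-1}.\tag{6}$$

*Step 2: one run.* Set $t_0=0$, and let $t_i$ be the earliest node in $(t_{i-1},p]$, until $t_i=p$. If the block $(t_{i-1},t_i]$ has $\ell$ nodes, then $t_i$ costs $v_\ell$ and Step 1 applies to the others. The block thus costs at least $\ell+\Delta_{\ell-1}$. Each $t_i<p$ is an ascent, so the nodes joined by a descent run lie in one block. Hence $\sum_j(w_j-1)$ is always nonnegative, and it is at least $\Delta_L$ if some descent run has at least $L$ elements.

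*Step 3: several runs.* If $h=0$, take $J=\varnothing$. Otherwise call a run *long* if it has at least $L$ elements. Cut $[p]$ between $u$ and $u+1$ whenever $u$ starts a long ascent run. There are at most $2h$ cuts. Regard each piece as a separate copy of (1), with the induced order.

In passing to a piece, the left distance $a$ of a node can only decrease, which cannot raise its cost. Its right distance $b$ changes only if $u<j+b<\infty$, where $u$ ends the piece. In that case $u$ does not precede $j$, so neither do $u+1,\dots,u+L$. Thus $b>u-j+L$. By (4), the costs in a piece rise by at most $Cq^L$ in total.

Let $H$ count the pieces containing a long descent run. Step 2 gives
$$G\ge H\Delta_L-Cq^Lh,$$
and $\Delta_L\ge\Delta-Cq^L$. In each of these $H$ pieces, take the smallest interval containing its long descent runs, and let $J$ be the union. No long ascent run meets $J$, since it would have produced a cut there. So $\mathcal D\,\triangle\,J$ consists of runs that are not long, and there are at most $2h+1\le3h$ runs in all. ∎

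### B.2 A uniform expansion

Put $Z_{ab}=n^{-1/2}\sum_{i=1}^n(\epsilon_a^{(i)}\epsilon_b^{(i)}-1_{a=b})$, with $Z_{ab}=0$ if an index is below one. Every fixed moment of $Z_{ab}$ is bounded uniformly in $n$.

We use Proposition 1.1 of Götze et al. [2021]. A quadratic form with symmetric matrix $Q$ in independent centred variables deviates from its mean by at least $t$ with probability at most
$$2\exp\big[-c\min\{t^2/\|Q\|_{\mathrm F}^2,\ (t/\|Q\|_{\mathrm{op}})^{\alpha/2}\}\big].$$
Here $\alpha=2$ for uniformly sub-Gaussian variables and $\alpha=1$ for uniformly sub-exponential ones. It follows that $\Pr(|Z_{ab}|>t)\le2e^{-ct^2}$ for $t^2\le n$ and $t^2\le n^{1/3}$, respectively. By (A), for a large constant $C_0$ the event
$$\mathcal E=\Big\{\max_{a,b\le p}|Z_{ab}|\le C_0\sqrt\Lambda\Big\}$$
has probability tending to one.

On $\mathcal E$, the entries of $A=\hat\Sigma-\Sigma$ are at most $C\sqrt{\Lambda/n}$ in absolute value. If $d^2\Lambda=o(n)$ and $n$ is large, all principal submatrices of $\hat\Sigma$ of order at most $d+1$ then have eigenvalues at least $1/8$.

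By (3), $e_j=(X_j-\beta v_j\epsilon_{j+1})/v_{j+1}$. Define $s_j=\max(\hat\Sigma_{jj},1/2)$ and
$$F_j=\frac1{\sqrt n}\sum_i\epsilon_{j+1}^{(i)}X_j^{(i)},\qquad B_j=\frac1{\sqrt n}\sum_ie_j^{(i)}X_{j+1}^{(i)},\qquad\xi_j=\frac{F_j^2}{s_j}-\frac{B_j^2}{s_{j+1}}.$$
The variable $\xi_j$ is the difference in overfitting between the two orientations of the edge joining $j$ and $j+1$. Both $F_j$ and $B_j$ have the form
$$\sum_{k,l\ge0}c_{jkl}Z_{j+1-k,\,j+1-l},\qquad|c_{jkl}|\le C|\beta|^{k+l},\tag{7}$$
and the coefficients are within $Cq^j|\beta|^{k+l}$ of their limits as $j\to\infty$. On $\mathcal E$, for large $n$, we have $s_j=\hat\Sigma_{jj}$ and $|\xi_j|\le C\Lambda$.

**Lemma 2.** *Let $d^2\Lambda=o(n)$. On $\mathcal E$, for large $n$ and all $\gamma\in\Gamma_d^p$,*
$$\Big|n(R_n^\gamma-R_n^*)-nG-\sum_{j\in\mathcal D}\xi_j\Big|\le C\big(N\sqrt{n\Lambda}+x\Lambda\big).$$

*Proof.* Let $u_j^{\mathrm T}X$ be the population residual at node $j$, whose parent set is $S$. Then $\|u_j\|_1\le3$ by (3), and $(\Sigma u_j)_S=0$. The sample residual variance is exactly
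$$r_j^\gamma+u_j^{\mathrm T}Au_j-O_j^\gamma/n,\qquad O_j^\gamma=n(Au_j)_S^{\mathrm T}\hat\Sigma_{SS}^{-1}(Au_j)_S\in[0,C|S|\Lambda].$$

*Linear terms.* Mark the holes and the first and last elements of descent runs. There are at most $2N$ marks. Let $k_j$ be the distance from $j$ to the nearest mark.

If $k_j\ge2$, the indices at distance less than $k_j$ from $j$ contain no hole, and they are all ascents or all descents. In the first case, (3) applies with $a=1$ and $b>k_j$. In the second, it applies with $b=1$ and $a\ge k_j$; here we use that $1$ and $p-1$ are marked whenever they are descents.

Let $\bar u_j^{\mathrm T}X$ equal $X_j-\beta X_{j+1}$ for $j\in\mathcal D$, and $X_j-\beta X_{j-1}$ otherwise. Then $\|u_j-\bar u_j\|_1\le C|\beta|^{k_j}$ for every $j$, so $\sum_j\|u_j-\bar u_j\|_1\le CN$. Replacing each $u_j$ by $\bar u_j$ thus changes the sum of linear terms by at most $CN\sqrt{\Lambda/n}$.

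For $j\notin\mathcal D$, the term $\bar u_j^{\mathrm T}A\bar u_j$ equals the corresponding term for $\gamma^*$. For $j\in\mathcal D$, it exceeds that term by $T_{j+1}-T_j$, where
$$T_j=q(A_{jj}+A_{j-1,j-1})-2\beta A_{j-1,j}$$
and entries with index $0$ vanish. These differences telescope along each run and contribute at most $Ch\sqrt{\Lambda/n}$.

*Quadratic terms.* Suppose that $k_j\ge2$ and no chord enters $j$. Then $O_j^\gamma=O_j^\dagger$ if $j\in\mathcal D$, and $O_j^\gamma=O_j^*$ otherwise. At most $6N+x$ nodes remain, with at most $C(N+x)$ parents in total. Hence
$$\sum_j(O_j^*-O_j^\gamma)=\sum_{j\in\mathcal D}(O_j^*-O_j^\dagger)+O\{(N+x)\Lambda\}.$$
Finally, $\xi_j=O_{j+1}^*-O_j^\dagger$, and shifting the index of $O^*$ costs $O(\Lambda)$ per run. ∎

### B.3 The random walk

**Lemma 3.** *There is a sequence $\eta_n\to0$ such that, with probability tending to one, every interval $I\subseteq[p-1]$ satisfies*
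$$\Big|\sum_{j\in I}\xi_j+\mu|I|\Big|\le\eta_n(|I|+n).$$

*Proof.* Independence gives $\mathsf EF_j^2/v_j=1$. Expanding $e_j$ and $X_{j+1}$ in the errors gives
$$\frac{\mathsf EB_j^2}{v_{j+1}}=\frac{v_j}{v_{j+1}}+\frac{\kappa q}{v_{j+1}^3}\Big(v_j^2+\sum_{i=0}^{j-1}q^{2i}\Big)=1+\mu+O(q^j).$$
Let $Q_j$ stand for either $F_j^2/v_j$ or $B_j^2/v_{j+1}$. Define $\bar Q_j$ by replacing each $Z$ in (7) with $\bar Z=Z1\{|Z|\le C_0\sqrt\Lambda\}$. Then $\bar Q_j=Q_j$ on $\mathcal E$. Bounded fourth moments give $\sup_j|\mathsf E\bar Q_j-\mathsf EQ_j|\to0$. The variables $\bar Z$ are uniformly sub-Gaussian.

By (7), $\bar Q_j$ is a sum over $u\in\{0,1,\dots\}^4$ of multiples of
$$\bar Z_{j+1-u_1,\,j+1-u_2}\,\bar Z_{j+1-u_3,\,j+1-u_4}.$$
The term indexed by $u$ has sub-exponential norm at most $C|\beta|^{|u|}$, where $|u|=\sum_au_a$. For fixed $u$, the terms for $j$ and $j'$ share an error coordinate only if $j-j'=u_a-u_b$ for some $a,b$. Each $j$ thus conflicts with at most 12 others, so the terms split into 13 classes of independent variables.

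Apply Bernstein's inequality to each class, each $u$ and each $I$, with failure probability $2e^{-3\Lambda-|u|}$. The failure probabilities sum to $o(1)$. Summing the deviation bounds over $u$ gives, for all $I$,
$$\Big|\sum_{j\in I}(\bar Q_j-\mathsf E\bar Q_j)\Big|\le C\big(\sqrt{|I|\Lambda}+\Lambda\big)\le C\sqrt{\Lambda/n}\,(|I|+n).$$
The lemma follows, because $Q_j\ge0$ and $s_j/v_j\to1$ uniformly on $\mathcal E$. ∎

For the next lemma, extend (1) to all $j\ge1$.

**Lemma 4.** *If $\kappa=0$, the process $n^{-1}\sum_{j\le n^2t}\xi_j$ converges weakly to $Y_t$ on every bounded time interval.*

*Proof.* *Mean.* For $s\ge0$ and $1\le v\le(1-q)^{-1}$,
$$\frac1{\max(s,1/2)}=\frac1v-\frac{s-v}{v^2}+\frac{(s-v)^2}{v^3}+O(|s-v|^3).$$
Let $(e,y)$ be $(\epsilon_{j+1},X_j)$ or $(e_j,X_{j+1})$, with variances $(w,v)$. Let $T$ be the corresponding $F_j$ or $B_j$, and let $s$ be the sample mean of $y^2$.

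Since $\kappa=0$ and $\mathsf E(ey)=0$, we have $\mathsf E(e^2y^2)=wv$, $\mathsf E(ey^3)=0$ and $\mathsf Ey^4=3v^2$. Therefore $\mathsf ET^2=wv$, and
$$\mathsf E\{T^2(s-v)\}=\frac{\mathsf E(e^2y^4)-wv^2}n,\qquad\mathsf E\{T^2(s-v)^2\}=\frac{2wv^3}n+O(n^{-2}).$$
Uniformly in $j$, it follows that
$$\mathsf E\frac{T^2}{\max(s,1/2)}=w-\frac1n\Big\{\frac{\mathsf E(e^2y^4)}{v^2}-3w\Big\}+O(n^{-3/2}).$$
For the first pair, $w=1$ and the term in braces vanishes. For the second, $w=1-O(q^j)$ and that term tends to $\nu$. Thus $n^{-1}\sum_{j\le n^2t}\mathsf E\xi_j\to\nu t$, uniformly for bounded $t$.

*Truncation.* Fix $m$. For $j>m$, define $\xi_j^{(m)}$ by keeping only $k,l\le m$ in (7), using the limiting coefficients, and replacing both denominators by $(1-q)^{-1}$. Then $\zeta_j=\xi_j-\xi_j^{(m)}$ satisfies $\|\zeta_j\|_2\le C(|\beta|^m+n^{-1/2})$.

We use the coupling device of Wu [2005]. By (7) and Hölder's inequality, resampling the $n$ observations of $\epsilon_{j+1-k}$ changes $\zeta_j$ by at most $C|\beta|^k$ in $L^2$. Let $\mathcal F_i$ be generated by the observations of $\epsilon_1,\dots,\epsilon_i$. For each $k\ge0$, the variables
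$$\mathsf E(\zeta_j\mid\mathcal F_{j+1-k})-\mathsf E(\zeta_j\mid\mathcal F_{j-k})$$
are martingale differences in $j$, and they obey both $L^2$ bounds. Their sum over $k$ is $\zeta_j-\mathsf E\zeta_j$. Doob's inequality gives
$$\frac1n\Big\|\max_{i\le n^2t}\Big|\sum_{m<j\le i}(\zeta_j-\mathsf E\zeta_j)\Big|\Big\|_2\le C\sqrt t\sum_{k\ge0}\min\big(|\beta|^k,\,|\beta|^m+n^{-1/2}\big).$$
This vanishes as $n\to\infty$ and then $m\to\infty$.

*Invariance principle.* For each $n$, the sequence $\xi_j^{(m)}$ is stationary and $m$-dependent, with fourth moments bounded in $n$. By the central limit theorem and uniform integrability, its autocovariances converge to those obtained when the $Z_{ab}$ are jointly Gaussian.

Split the centred sequence into blocks of length $k\ge m$, separated by $m$ terms. The block sums are iid and satisfy Lyapunov's condition, so Donsker's theorem for triangular arrays applies. The separating terms contribute $O_p(m/\sqrt k)$ after scaling, by Kolmogorov's inequality. Incomplete blocks are negligible by the fourth-moment bound. Letting $n$, $k$ and $m$ tend to infinity in turn gives a Brownian limit [Billingsley, 1999, Theorem 3.2].

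*Variance.* The limiting autocovariances decay geometrically, uniformly in $m$. The variance of the Brownian limit is therefore the long-run variance of $\tilde F_j^2-\tilde B_j^2$, where $(\tilde F_j,\tilde B_j)$ is the stationary Gaussian limit of $\sqrt{1-q}\,(F_j,B_j)$.

As $\kappa=0$, the Gaussian formula for fourth moments computes these covariances. Each of $\tilde F$ and $\tilde B$ is standard white noise, and
$$\mathrm{cov}(\tilde F_{j-k},\tilde B_j)=\begin{cases}0,&k<0,\\1-2q,&k=0,\\2(1-q)q^k,&k>0.\end{cases}$$
The long-run variance is
$$4-4\Big\{(1-2q)^2+\sum_{k\ge1}4(1-q)^2q^{2k}\Big\}=16\omega.\qquad∎$$

### B.4 The posterior

**Proof of Theorem 2.** For $\gamma^\dagger$ we have $\mathcal D=[p-1]$, $N=1$, $x=0$ and $G=\Delta_{p-1}\to\Delta$. Lemmas 2 and 3 give the expansion. By (2) and the mean value theorem,
$$2\log\mathsf{BF}_n(\gamma^*,\gamma^\dagger)=n(R_n^\dagger-R_n^*)/\theta,$$
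where $\theta$ lies between $(V_n/g+R_n^*)/p$ and $(V_n/g+R_n^\dagger)/p$. Both tend to one in probability if $g\to\infty$.

When $\kappa>0$ and $\liminf p/n>\tau_*$, the expansion is at most a negative multiple of $p$ with probability tending to one. This gives part 1. Part 2 follows from (2) on the event $R_n^\dagger<R_n^*$, because $\gamma^\dagger$ is a relabelling of $\gamma^*$. ∎

Now assume (B). Let
$$M_n=\max_I\Big(-\sum_{j\in I}\xi_j\Big)$$
be the maximal drawdown of the walk, taken over intervals $I\subseteq[p-1]$, including the empty one.

**Lemma 5.** *Let $K$ be large enough, depending only on $\beta$ and the error law. For each fixed $\eta\in(0,1)$, the following hold uniformly on $\mathcal E$.*

(a) *If $M_n\le(1-\eta)n\Delta$, then $\pi(\gamma^*\mid D_n)=1-o(1)$.*

(b) *If $M_n\ge(1+\eta)n\Delta$, then $\pi(\gamma^*\mid D_n)=o(1)$.*

*Proof.* On $\mathcal E$, we have $(V_n/g+R_n^\gamma)/p\in[1/8,C]$ for all $\gamma\in\Gamma^p_d$. For $\gamma_0\in\{\gamma^*,\gamma^\dagger\}$, (2) therefore gives
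$$2\log\frac{\pi(\gamma_0\mid D_n)}{\pi(\gamma\mid D_n)}=\frac{n(R_n^\gamma-R_n^{\gamma_0})}{\theta}+\lambda(x-z),\qquad\theta\in[1/8,C].\tag{8}$$
Suppose that every DAG in a set $\mathcal S\not\ni\gamma^*$ satisfies
$$n(R_n^\gamma-R_n^{\gamma_0})\ge\eta c_0nN/4-Cx\Lambda,\tag{9}$$
where $C$ is the constant in Lemma 2. Choose $K\ge\max(12,16C)$. Since $z\le N$ and $\lambda=o(n)$, the right side of (8) is then at least $\lambda(N+x)/2$ for large $n$. Hence
$$\pi(\mathcal S\mid D_n)\le\sum_{m\ge1}(3p^2)^me^{-m\lambda/4}\to0.\tag{10}$$

(a) Combine parts (a) and (b) of Lemma 1 with weights $\eta$ and $1-\eta$. For a large fixed $L$, this gives $G\ge(1-\eta)H\Delta+\eta c_0N/2$. Lemma 2, (5) and $|\xi_j|\le C\Lambda$ now show that, for large $n$ and every $\gamma\in\Gamma_d^p$,
$$n(R_n^\gamma-R_n^*)\ge(1-\eta)nH\Delta+\sum_{j\in J}\xi_j+\eta c_0nN/3-Cx\Lambda.\tag{11}$$
This inequality holds on $\mathcal E$ whatever the value of $M_n$. Since $\sum_{j\in J}\xi_j\ge-HM_n$, the hypothesis yields (9) with $\gamma_0=\gamma^*$ for all other DAGs. Now apply (10).

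(b) Let $I=\{s,\dots,t-1\}$ attain $M_n$. Form $\gamma$ from $\gamma^*$ by reversing the edges indexed by $I$. If $s>1$, also add the chords $s-1\to j$ for $s<j\le\min(s+L,t)$. This DAG has in-degree at most two, with $\mathcal D=I$, $N=1$ and $x\le L$.

With all chords up to $t$ present, (6) would give $G=\Delta_{t-s}$. By (4), the omitted chords add at most $Cq^L$. For a large fixed $L$, Lemma 2 gives $n(R_n^\gamma-R_n^*)\le-\eta n\Delta/2$ for large $n$. Since $\lambda x=o(n)$, (8) tends to $-\infty$ for $\gamma_0=\gamma^*$. ∎

**Proof of Theorem 3.** *Negative kurtosis.* Here $\mu<0$, so Lemma 3 gives $M_n\le\eta_nn$ with probability tending to one. Lemma 5(a) applies.

*Zero kurtosis.* Let $0<\tau<\infty$. By Lemma 4 and continuous mapping, $M_n/n$ converges in law to the maximal drawdown of $Y$ on $[0,\tau]$. For $\nu=0$, Lévy's identity shows that this drawdown is distributed as $4\sqrt\omega\sup_{t\le\tau}|W_t|$. That law has no atoms and has support $[0,\infty)$. Both properties persist for every $\nu$, by Girsanov's theorem. Lemma 5 with $\eta\downarrow0$ gives the Bernoulli limit.

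For $\tau=0$, bound $M_n/n$ above by the drawdown of the rescaled walk on $[0,t]$ and let $t\downarrow0$. For $\tau=\infty$, bound it below in the same way and let $t\to\infty$. The drawdown of $Y$ is almost surely unbounded, because its unit increments are iid nondegenerate normal variables.

*Positive kurtosis.* Lemma 3 gives $M_n=\mu p+o_p(n+p)$. By Lemma 5, $\pi(\gamma^*\mid D_n)$ tends to one below $\tau_*=\Delta/\mu$ and to zero above it.

It remains to prove the statement about reversed edges. Suppose that $\liminf p/n>\tau_*$, and work on $\mathcal E$ and the event of Lemma 3. There, for large $n$,
$$n(R_n^\dagger-R_n^*)=n\Delta-\mu p+o(p)<0.$$
Let $\mathcal S$ consist of the DAGs other than $\gamma^*$ with at most $(1-\delta)p$ reversed true edges. Use (11) with $\eta=\delta/2$.

If $H=0$, then (9) holds with $\gamma_0=\gamma^\dagger$, because $R_n^\dagger<R_n^*$. Suppose that $H\ge1$. Every descent is a reversed edge or a hole, so $|J|\le(1-\delta)p+(3L+1)N$. Lemma 3 gives
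$$\sum_{j\in J}\xi_j\ge-\mu(1-\delta)p-o(p)-o(n)N,$$
uniformly over $\mathcal S$. Hence
$$n(R_n^\gamma-R_n^\dagger)\ge\{\delta\mu p-\eta n\Delta-o(p)\}+\eta c_0nN/4-Cx\Lambda.$$
The term in braces is eventually positive, since $n\Delta\le\mu p$. Thus (9) holds throughout $\mathcal S$, and (10) completes the proof. ∎
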